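\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,times,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\title{Layerwise tail exponents of noisy SGD in deep ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heavy tails in stochastic optimization are usually explained by random linear recurrences, whose tail exponent is set by the step size and the batch size. That theory does not reach deep networks, where measured exponents vary from layer to layer. We study a ReLU classifier with $L$ hidden layers, a final normalization and cross-entropy loss. All layers are trained by SGD with weight decay, optional momentum and an arbitrarily small Gaussian perturbation. Let $D_l$ be the distance from layer $l$ to the farthest hidden layer. We prove that every layer in the first or last quarter of the network has stationary tail exponent $1+1/D_l+O(L^{-3/2})$. The other layers have exponents between $1+4/(3L)$ and $1+2/L+O(L^{-2})$. The bounds are explicit, and they do not involve the step size, batch size, momentum, noise level, width or data. It follows that the number of distinct exponents grows linearly with depth, and that every hidden layer has finite mean and infinite variance once $L\ge7$.
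\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) with fixed hyperparameters is a Markov chain, and its stationary distribution can have power-law tails even when the data are bounded. Hodgkinson and Mahoney \cite{HM} and G\"urb\"uzbalaban, \c{S}im\c{s}ekli and Zhu \cite{GSZ} traced this to \emph{multiplicative noise}. For least squares, the iterates obey a random linear recurrence, and the theorems of Kesten and Goldie \cite{Kesten,Goldie} give the tail exponent. This exponent diverges as the step size tends to zero, so infinite variance requires large steps.

The observations behind this theory concern deep networks, where exponents below two are reported and differ between layers \cite{SSG}. The general theorem of \cite{HM} assumes an update map that is Lipschitz and contracts on average, and a deep network has neither property. Its authors expected the layers of such a network to have different exponents, and read this as a sign that training is not described by a linearized model \cite[\S6]{HM}. This leaves a basic question: \emph{what is the tail exponent of a given layer of a deep network, and what determines it?}

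\paragraph{Main Contributions.} We answer this to leading order in the depth for the network as a whole and for half of its layers, and within a factor $3/2$ in $\alpha-1$ for the other layers. The model, described in \S\ref{sec:model}, is a fully trained ReLU classifier. The answer, summarized in Table~\ref{tab:main}, is determined by the position of the layer through
\[
D_l=\max\{l-1,\,L-l\},
\]
the number of hidden layers on its longer side. Theorem~\ref{thm:main} in \S\ref{sec:main} gives explicit bounds at every depth $L\ge5$.

The proof has two parts. To produce heavy tails, we construct a cascade in which the lower and upper parts of the network amplify each other in turn. To show that no other trajectory does appreciably better, we prove in \S\ref{sec:single} that one large gradient step cannot efficiently amplify a layer from both sides at once. This second part is what separates the layers.

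\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
\textbf{Parameters} & \textbf{Tail exponent $\alpha$} & \textbf{Governed by}\\
\hline
Least squares \cite{HM,GSZ,DM} & Kesten exponent & step size, batch size, data\\
\hline
Whole network & $1+1/L+O(L^{-3/2})$ & depth\\
Layer with $D_l\ge\frac34(L-1)$ & $1+1/D_l+O(L^{-3/2})$ & depth, position\\
Any other hidden layer & $1+\frac{4}{3L}\le\alpha\le1+\frac2L+O(L^{-2})$ & depth\\
Classifier head & $\infty$ & ---\\
\hline
\end{tabular}
\caption{\label{tab:main}Stationary tail exponents. The last four rows are proved here, with absolute implied constants.}
\end{table}

\paragraph{Related Work.} Precise tail asymptotics for least-squares SGD are given by Damek and Mentemeier \cite{DM}. Jiao and Keller-Ressel \cite{JKR} bound the tail index of a diffusion approximation. Li et al.\ \cite{LLWW} obtain exact tail laws for nonlinear SGD whose gradient noise is assumed to have infinite variance. Layerwise tail indices enter the compression results of Barsbey et al.\ \cite{Barsbey} as a hypothesis. Depth is also known to produce sub-Weibull and log-normal laws in untrained random networks \cite{Vlad,HN}. To our knowledge, none of this literature determines the stationary power-law exponent of a hidden layer of a trained ReLU network.

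Several ingredients come from elsewhere. Superlinear drifts can destabilize Euler schemes \cite{RT,HJK}, which has led to tamed algorithms for neural networks \cite{TUSLA}. The picture of narrow cliffs in the loss that cause very large steps is from \cite{Pascanu}. Bounding the integral of a Jacobian by counting preimages is a classical device in tame geometry \cite{YC}. The identity (\ref{eq:euler}) below is the one behind the balancing of layers in homogeneous networks \cite{DHL}.

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $e_u$ for the standard basis vectors, and $\|g\wedge g'\|$ for the area of the parallelogram spanned by $g$ and $g'$. We set $0/0=0$. The \emph{tail exponent} of a random matrix $W$ is $\sup\{p\ge0:\E\|W\|^p<\infty\}$. Constants $c,C>0$ may change from line to line and may depend on the architecture, the data and the hyperparameters. Proofs are in Appendix~\ref{app:proofs}.

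\section{Training a deep network as a Markov chain}\label{sec:model}

Fix a depth $L\ge5$, widths $m_1,\dots,m_L\ge2$, and a finite set of at least two classes. The parameters are $\theta=(w,a)$, where $w=(W_1,\dots,W_L)$ are the hidden weight matrices and $a$ is the matrix of the classifier head. For an input $x$, let
\[
h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_l=(z_l)_+,\qquad l=1,\dots,L.
\]
The last activation passes through an RMS normalization \cite{ZS} with some $\epsilon_0>0$, and then through the head. The loss is $\ell(\theta,x,y)=\Lambda(a,h_L,y)$, where
\[
\Lambda(a,h,y)=-\log\operatorname{softmax}\Big(\frac{ah}{\sqrt{\epsilon_0+\|h\|^2/m_L}}\Big)_y .
\]
Direct computation gives
\begin{equation}\label{eq:head}
0\le\Lambda\le C(1+\|a\|),\qquad\|\nabla_a\Lambda\|\le C,\qquad\|\nabla_h\Lambda\|\le\frac{C\|a\|}{1+\|h\|}.
\end{equation}
We assume that under the data distribution $\mathcal D$ \emph{the inputs are bounded and their support contains two linearly independent vectors}. Finite datasets are allowed.

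Let $P_l$ be the coordinate projection onto $\{u:z_{l,u}>0\}$. The gradient $g=(g_1,\dots,g_L)$ of one sample with respect to $w$ is defined by backpropagation:
\[
\delta_L=P_L\nabla_h\Lambda,\qquad\delta_l=P_lW_{l+1}^\top\delta_{l+1},\qquad g_l=\delta_lh_{l-1}^\top .
\]
Call $\theta$ \emph{regular} for $x$ if $z_l$ has no zero coordinate whenever $h_{l-1}\ne0$. Regular points form an open set of full measure. On this set the $P_l$ are locally constant, $\ell$ is smooth, and $g=\nabla_w\ell$. At every point,
\begin{equation}\label{eq:euler}
\phi:=h_L\cdot\nabla_h\Lambda=h_l\cdot\delta_l\quad\text{for all }1\le l\le L,\qquad\text{and}\qquad|\phi|\le C\|a\|.
\end{equation}

Let $\xi_k$ be independent minibatches, each consisting of $n\ge1$ independent samples from $\mathcal D$. Let $G_k$ be the average over $\xi_k$ of the gradients in $(w,a)$ at $\theta_k$. The optimizer is
\begin{equation}\label{eq:sgd}
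\theta_{k+1}=\theta_k-\gamma(G_k+\lambda\theta_k)+\eta(\theta_k-\theta_{k-1})+\sigma Z_{k+1},
\end{equation}
with independent standard Gaussian vectors $Z_k$. We assume
\[
\gamma,\lambda,\sigma>0,\qquad0\le\eta<1,\qquad\gamma\lambda<(1-\sqrt\eta)^2 .
\]
For $\eta=0$, this is perturbed SGD, or stochastic gradient Langevin dynamics (SGLD) with a Gaussian prior \cite{WT}. The noise level $\sigma$ can be arbitrarily small. At $\sigma=0$ the zero network is absorbing, so the point mass at zero is stationary.

Under these assumptions the roots of $t^2-(1+\eta-\gamma\lambda)t+\eta$ satisfy $0\le\rho'<\rho<1$. Put $H_j=\sum_{i=0}^j\rho^{j-i}(\rho')^i$, so that $\rho^j\le H_j\le C_H\rho^j$ for a constant $C_H$. For $k\ge1$,
\begin{equation}\label{eq:filter}
\theta_k=H_k\theta_0-\eta H_{k-1}\theta_{-1}+\sum_{j=0}^{k-1}H_j(\sigma Z_{k-j}-\gamma G_{k-j-1}).
\end{equation}
Let $\F_k$ be generated by $(\theta_j,\xi_j)_{j<k}$. Then $\theta_k=\bar\theta_k+\sigma Z_k$, where $\bar\theta_k=(\bar w_k,\bar a_k)$ is $\F_k$-measurable, and $Z_k$, $\xi_k$, $\F_k$ are independent.

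\section{The case of a single large gradient}\label{sec:single}

A gradient can be as large as a product of $L-1$ weight matrices, but the normalization makes this rare. We need to know both how rare large gradients are and what shape they take. Split the gradient of one sample as $g=(g_{\le i},g_{>i})$ by layers, and define
\[
\omega_i=\sum_uh_{i,u}|\delta_{i,u}|,\qquad\qquad\Xi=1+\max_{1\le i<L}\frac{\min\{\|g_{\le i}\|,\|g_{>i}\|\}}{\omega_i}.
\]
If $\omega_i=0$, then $\delta_i=0$ and $g_{\le i}=0$, so $\Xi$ is finite. The number $\omega_i$ measures the overlap between the output direction of $g_i$ and the input direction of $g_{i+1}$. Thus $\Xi$ is large when $g$ is large on both sides of a layer at which consecutive updates fail to connect.

\begin{lemma}\label{lem:onestep}
Fix $\bar\theta=(\bar w,\bar a)$ and two samples. Let $g,g'$ be their gradients at $\theta=\bar\theta+\sigma Z$, and let $\Xi$ be computed from the first sample. For $0<s<1$,
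\[
\E\|g\|\le C(1+\|\bar a\|),\qquad\E\|g\wedge g'\|\le C(1+\|\bar a\|)^2,\qquad\E(\|g\|\,\Xi)^s\le C_s(1+\|\bar a\|).
\]
The constants do not depend on $\bar\theta$ or on the samples.
\end{lemma}

So a gradient of size $T$ has probability $O(1/T)$, however large the hidden weights are. A second large direction in the same minibatch, or a failure to connect, lowers the probability further. The first bound also supplies the stationary distribution that we wish to study.

\begin{lemma}\label{lem:ergodic}
The chain $(\theta_k,\theta_{k-1})$ is geometrically ergodic. Its stationary distribution charges every set of positive Lebesgue measure. For the stationary process, $a_k$ has all moments, $G_k$ and $\theta_k$ are integrable, and
\begin{equation}\label{eq:series}
\theta_k=\sum_{j\ge0}H_j(\sigma Z_{k-j}-\gamma G_{k-j-1}).
\end{equation}
\end{lemma}

After one large step, the weights are close to a chain of rank-one matrices. The next lemma is deterministic and describes how such a network responds to a new sample.

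\begin{lemma}\label{lem:lock}
Let $B,R,\Xi\ge1$. Suppose that $W_i=d_iv_{i-1}^\top+E_i$ for $1\le i\le L$, where $\|E_i\|\le B$ and the vectors $v_i$ have non-negative entries. Put $K_i=\|d_i\|\|v_{i-1}\|$ and $\Omega_i=\sum_uv_{i,u}|d_{i,u}|$. Assume that for $1\le i<L$:
\begin{enumerate}[label=(\roman*)]
\item $|v_i\cdot d_i|\le B$;
\item $\|v_i\|\le R\|v_{i-1}\|$ and $\|d_i\|\le R\|d_{i+1}\|$;
\item $\min\{K_{i'},K_{i''}\}\le\Xi\,\Omega_i$ whenever $i'\le i<i''$.
\end{enumerate}
Run any sample through this network, obtaining $h_i,\delta_i,g,\phi$. Fix a layer $l$, and let
\[
M^-=\max\Big\{1,\ \max_{1\le i<l}\frac{\|h_i\|}{\|h_{i-1}\|}\Big\},\qquad M^+=\max\Big\{1,\ \max_{i>l}\|W_i\|\Big\},
\]
with empty maxima omitted. Then
\[
\min\{M^-,M^+\}\,\|g_l\|\le512\,B(R\Xi)^2\,(|\phi|+\|g\|).
\]
\end{lemma}

In words, if there is strong amplification both below and above layer $l$, then that layer receives only a small share of the gradient. The reason is that activations are non-negative, while (i) forces $d_i$ to have entries of both signs. A signal that has entered the chain therefore cannot be switched off by the ReLUs, and it passes through layer $l$ along the large weight.

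\section{Power laws for individual layers}\label{sec:main}

Let $\alpha_l$ be the tail exponent of $W_l$ under the stationary distribution. Define
\[
\underline\alpha_l=1+\min\Big\{\frac1{D_l},\ \frac4{3(L-1)}\Big\},\qquad\qquad
\overline\alpha_l=1+\min_r\Big\{\frac1r+\frac2{r(L-r)-L}\Big\}.
\]
The second minimum is over integers $r\le D_l$ with $r(L-r)>L$. The value $r=2$ is always admissible.

\begin{theorem}\label{thm:main}
Under the assumptions of \S\ref{sec:model}, for every $1\le l\le L$ and $\epsilon>0$ there are $c,C>0$ such that the stationary distribution satisfies
\[
c\,t^{-\overline\alpha_l-\epsilon}\le\Prob(\|W_l\|>t)\le C\,t^{-\underline\alpha_l+\epsilon}\qquad\text{for all }t\ge1.
\]
In particular, $\underline\alpha_l\le\alpha_l\le\overline\alpha_l$. The stationary minibatch gradient of layer $l$ also has tail exponent $\alpha_l$.
\end{theorem}

\begin{corollary}\label{cor:main}
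The following hold, with absolute implied constants.
\begin{enumerate}
\item If $D_l\ge\frac34(L-1)$, then $\alpha_l=1+1/D_l+O(L^{-3/2})$. If also $D_l\le\frac78L$, the error is $O(L^{-2})$.
\item For the other layers, $1+\frac4{3L}\le\alpha_l\le1+\frac2L+O(L^{-2})$.
\item The tail exponent of $\theta$ is $1+1/L+O(L^{-3/2})$.
\item The exponents $\alpha_1,\dots,\alpha_L$ take at least $\lfloor L/160\rfloor$ distinct values.
\item If $L\ge7$, every hidden layer and its minibatch gradient have finite mean and infinite variance.
\end{enumerate}
\end{corollary}

Here is the intuition for the formula. Suppose that the first or last $r$ layers have size $T$. They multiply the signal by $T^r$ and saturate the normalization, unless the other layers nearly cancel the signal. Such a cancellation has probability of order $T^{-r}$, and it gives \emph{all} the other layers an update of size $T^r$. The two parts can then exchange roles. In a deep network, this cascade reaches size $T$ with probability roughly $1/T$. It therefore reaches size $t=T^r$ with probability roughly $T^{-1-r}=t^{-1-1/r}$. For layer $l$, the longest available amplifier has $r=D_l$.

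One might hope to do better by using all the layers on both sides of $l$. Making the two sides large in separate steps costs a second factor $1/T$. Making them large in the same step is penalized by Lemmas~\ref{lem:onestep} and~\ref{lem:lock}. For layers in the outer quarters, the penalty outweighs the gain.

\paragraph{Factors influencing the tail exponent.} The list for this model differs from the one for linear recurrences in \cite[\S4]{HM}.
\begin{itemize}
\item \textbf{Depth.} All hidden exponents tend to one at rate $1/L$, and they never reach it.
\item \textbf{Position.} At large depth, the layers near the input and output have the heaviest tails. The tails become lighter as one moves inward through the outer quarters.
\item \textbf{Step size, batch size, weight decay, width and data.} None of these can move $\alpha_l$ out of $[\underline\alpha_l,\overline\alpha_l]$. In particular, for $L\ge7$, no reduction of the step size restores finite variance.
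\item \textbf{Momentum.} The bounds are the same with and without momentum. This agrees with the experiment in \cite[Appendix B]{HM}, in which heavy tails persisted under momentum.
\end{itemize}

\section{Discussion}

\paragraph{Lazy training.} Under the usual irreducibility assumptions, all coordinates of a random linear recurrence have the same tail exponent \cite{DM}. Corollary~\ref{cor:main} shows that no such recurrence describes the tails of the hidden layers of a sufficiently deep network. For the present model, this confirms the expectation in \cite{HM} that layers have different exponents.

\paragraph{Continuous-time models and stochastic gradient MCMC.} For $\eta=0$ and $\sigma^2=2\gamma\tau$, the iteration (\ref{eq:sgd}) is intended to sample from the density proportional to $\exp(-(\E_{\mathcal D}\ell+\lambda\|\theta\|^2/2)/\tau)$. This target is sub-Gaussian. Yet for $L\ge7$, the ergodic theorem shows that the running average of $\|W_l\|^2$ diverges almost surely, at every step size. The layerwise exponents are a discrete-time effect that the Langevin diffusion does not have.

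\paragraph{Limitations.} We do not determine the leading constant of $\alpha_l-1$ in the middle half of the network, nor the exact value of any $\alpha_l$ at a fixed depth. The proofs use ReLU layers without biases and a single normalization at the top. They also use $\sigma>0$: the perturbation supplies the randomness that the other layers multiply. Finally, Theorem~\ref{thm:main} concerns the far tail. The constant $c$ depends on the hyperparameters and may be extremely small. We therefore do not claim that these exponents are the ones estimated in finite training runs, where the entries of weight matrices often appear light-tailed \cite{HWM}.

\section{Conclusion}
For noisy SGD on deep ReLU classifiers, the stationary tail exponents are confined to intervals that depend only on depth and position. In the outer quarters of the network, the exponent of a layer is $1+1/D_l$ to leading order. The corresponding formula for the middle layers, and the time needed to observe these tails, remain open.

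\appendix

\section{Standard tools}\label{app:tools}

We use three published results.

\emph{Uniform finiteness.} The real field with exponentiation is o-minimal \cite{Wilkie}. Hence, in any family of sets definable in this structure, the number of connected components is bounded uniformly over the parameters of the family \cite[Chapter 3]{vdD}. The loss $\ell$ is definable jointly in $(\theta,x)$ for each $y$, since it is built from arithmetic operations, maxima, square roots, $\exp$ and $\log$.

\emph{The area formula.} If $O\subset\R^q$ is open and $F:O\to\R^q$ is $C^1$, then $\int_O|\det DF|=\int_{\R^q}\#F^{-1}(v)\,\mathrm dv$.

\emph{Harris' theorem} \cite{Harris}. Let $\mathsf Q$ be a Markov kernel with $\mathsf QV\le V/2+C$ for a finite function $V\ge0$. Suppose that on each sublevel set of $V$ the measures $\mathsf Q(s,\cdot)$ dominate a common non-zero measure. Then $\mathsf Q$ has a unique invariant probability measure, and it converges to it geometrically in total variation from every starting point.

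\section{Proofs}\label{app:proofs}

\subsection{Single gradients and stationarity}

\begin{proof}[Proof of Lemma~\ref{lem:onestep}]
Let $q\in\{1,2\}$. Fix $a$ and all but $q$ coordinates of $w$. Let $F:\R^q\to\R^q$ map the free coordinates to the losses of the first $q$ samples. By uniform finiteness, every fibre of $F$ has at most $N$ connected components, where $N$ does not depend on the fixed values or the samples.

Let $O$ be the open set of points that are regular for these samples and have $\det DF\ne0$. Each point of $O$ is isolated in its fibre. The area formula and (\ref{eq:head}) therefore give
\[
\int_O|\det DF|\le NC(1+\|a\|)^q .
\]
The free coordinates have a bounded conditional density, and $\theta$ is almost surely regular. So the conditional expectation of $|\det DF|$ is at most $C(1+\|a\|)^q$. These determinants are the coordinates of $g$ when $q=1$, and of $g\wedge g'$ when $q=2$. Summing over coordinates and averaging over $a$ proves the first two bounds. Summing only over coordinates above layer $i$ gives
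\begin{equation}\label{eq:cond}
\E\big[\|g_{>i}\|\,\big|\,W_1,\dots,W_i\big]\le C(1+\|\bar a\|).
\end{equation}

For the third bound, let $X_i=\max\{\|\nabla_wz_{i,u}\|/z_{i,u}:z_{i,u}>0\}$, with $X_i=0$ if no unit is active. This is a function of $W_1,\dots,W_i$. Near a regular point, $z_{i,u}$ agrees with one of finitely many polynomials $Q$, indexed by the activation pattern. Each $Q$ is affine in every single coordinate $w_j$. With the other coordinates fixed, the set $\{w_j:|\partial_jQ|>t|Q|\}$ is therefore empty or an interval of length $2/t$. A union bound gives $\Prob(X_i>t)\le C/t$, and so $\E X_i^s\le C_s$.

By the chain rule, $g_{\le i}=\sum_u\delta_{i,u}\nabla z_{i,u}$, so $\|g_{\le i}\|\le X_i\omega_i$. Also $\|g\|\min\{\|g_{\le i}\|,\|g_{>i}\|\}\le2\|g_{\le i}\|\|g_{>i}\|$. Hence
\[
\|g\|\,\Xi\le\|g\|+2\sum_{i<L}X_i\|g_{>i}\| .
\]
Take $s$-th powers, and apply Jensen's inequality and (\ref{eq:cond}) to each term of the sum.
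\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ergodic}]
For a deterministic initial state, put $V=\|\theta_0\|+\|\theta_{-1}\|+\E\|G_0\|$. The gradient in $a$ is bounded, so (\ref{eq:filter}) gives $\E\|\bar a_k\|\le C(1+\rho^kV)$ for $k\ge1$. By Lemma~\ref{lem:onestep}, $\E\|G_k\|\le C(1+\rho^kV)$, and this is trivially true for $k=0$ as well. Using (\ref{eq:filter}) again, $\E\|\theta_k\|\le C(1+(k+1)\rho^kV)$. So for some $k\ge2$, the $k$-step kernel satisfies $\mathsf QV\le V/2+C$.

Sublevel sets of $V$ are bounded, and gradients are locally bounded. Because of the Gaussian perturbation, $\mathsf Q$ dominates a positive multiple of Lebesgue measure on any given ball, uniformly over a sublevel set. Harris' theorem applies to $\mathsf Q$. Its unique invariant law is also invariant for the one-step kernel, and the first two claims follow.

Now take the two-sided stationary process, and move the starting time in (\ref{eq:filter}) to $-\infty$. The initial terms vanish in probability. This gives (\ref{eq:series}) for the component $a_k$, which therefore has all moments. Lemma~\ref{lem:onestep} then gives $\E\|G_k\|<\infty$, so the full series converges in $L^1$ and equals $\theta_k$.
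\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lock}]
Put $M=\min\{M^-,M^+\}$ and $S=R\Xi$. The claim is immediate if $M\le256BS^2$, so assume otherwise. There are then layers $i_0<l<i_1$ with $\|h_{i_0}\|\ge M\|h_{i_0-1}\|>0$ and $\|W_{i_1}\|\ge M$.

Let $p_i=v_{i-1}\cdot h_{i-1}$. This is non-negative for $i\ge2$. If $p_1<0$, replace $(d_1,v_0)$ by $(-d_1,-v_0)$. This preserves $W_1$ and (i)--(iii), and the sign of $v_0$ is not used anywhere else; \emph{in particular, the lemma holds for an arbitrary vector $v_0$}. Thus all $p_i\ge0$. Since the ReLU is $1$-Lipschitz,
\begin{equation}\label{eq:fwd}
\|h_i-p_i(d_i)_+\|\le B\|h_{i-1}\| .
\end{equation}
It follows that $p_{i_0}\|d_{i_0}\|\ge\frac M2\|h_{i_0-1}\|$, and so $K_{i_0}\ge M/2$. Also $K_{i_1}\ge M-B\ge M/2$. For $i_0\le i\le l$, assumptions (i)--(iii) now give
\begin{equation}\label{eq:overlap}
\Omega_i\ge\frac M{2\Xi}\ge2B,\qquad v_i\cdot(d_i)_+=\frac{\Omega_i+v_i\cdot d_i}2\ge\frac{\Omega_i}4,\qquad\|v_i\|\|d_i\|\le R\min\{K_i,K_{i+1}\}\le S\Omega_i .
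\end{equation}

We show by induction that
\begin{equation}\label{eq:locked}
p_i\|d_i\|\ge\frac M{32S}\|h_{i-1}\|,\qquad i_0\le i\le l .
\end{equation}
This holds at $i_0$. If it holds at some $i\le l$, then $B\|h_{i-1}\|\le p_i\|d_i\|/(8S)$. By (\ref{eq:fwd}) and (\ref{eq:overlap}), we get $\|h_i\|\le2p_i\|d_i\|$ and
\begin{equation}\label{eq:next}
p_{i+1}=v_i\cdot h_i\ge\frac{p_i\Omega_i}4-\frac{p_i\|v_i\|\|d_i\|}{8S}\ge\frac{p_i\Omega_i}8 .
\end{equation}
Therefore
\[
p_{i+1}\|d_{i+1}\|\ge\frac{p_i\|d_i\|\,\Omega_i}{8R}\ge\frac{\|h_i\|}{16R}\cdot\frac M{2\Xi},
\]
which completes the induction.

Put $\mu=M/(256S^2)$. Combining (\ref{eq:overlap}), (\ref{eq:locked}) and (\ref{eq:next}) at $i=l$ gives $p_{l+1}\ge\mu\|v_l\|\|h_{l-1}\|$. Since $v_l\ne0$, this also gives $\|h_l\|\ge\mu\|h_{l-1}\|$.

Let $\psi=d_{l+1}\cdot\delta_{l+1}$, so that $W_{l+1}^\top\delta_{l+1}=\psi v_l+E_{l+1}^\top\delta_{l+1}$. By (\ref{eq:euler}), the inner product of this vector with $h_l$ is $\phi$. Hence $|\psi|p_{l+1}\le|\phi|+B\|g_{l+1}\|$. Finally,
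\[
\|g_l\|\le\big(|\psi|\|v_l\|+B\|\delta_{l+1}\|\big)\|h_{l-1}\|\le\frac{|\psi|p_{l+1}+B\|g_{l+1}\|}\mu\le\frac{|\phi|+2B\|g_{l+1}\|}\mu .\qedhere
\]
\end{proof}

\subsection{Theorem~\ref{thm:main}: the upper bound on the tail}

We work with the two-sided stationary process. Let $\mathcal L$ be the class of random variables $Y\ge0$ with $\E Y^s<\infty$ for all $0<s<1$. We use three rules. In each, the moment bounds in the conclusion depend only on those in the hypothesis.
\begin{enumerate}[label=(R\arabic*)]
\item If $Y\in\mathcal L$ and $\zeta\ge0$ has all moments, then $\zeta Y\in\mathcal L$. This is H\"older's inequality.
\item If the $Y_j\in\mathcal L$ satisfy uniform moment bounds and $c_j\ge0$ has $\sum_jc_j^s<\infty$ for all $s>0$, then $\sum_jc_jY_j\in\mathcal L$. This is subadditivity of $t\mapsto t^s$.
\item Let $Q$ be one of $\|g\|$, $\|g\wedge g'\|$, $\|g\|\Xi$, computed at time $k$ from samples in $\xi_k$. If $Y\in\mathcal L$ is $\F_k$-measurable, then $YQ\in\mathcal L$. Indeed, $\E[Q^s\mid\F_k]\le C_s(1+\|\bar a_k\|)^2$ by Lemma~\ref{lem:onestep}, and $\bar a_k$ has all moments.
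\end{enumerate}

\emph{Step 1: isolating the dominant past gradient.} For $j\ge1$ and $1\le q\le n$, let $g^{j,q}$ and $\Xi^{j,q}$ be the quantities $g$ and $\Xi$ for sample $q$ at time $-j$. Put
\[
K=\max_{j,q}\rho^{j/2}\|g^{j,q}\|,\qquad\qquad\zeta=1+\sum_{j\ge0}\rho^j(\|Z_{-j}\|+\|a_{-j}\|).
\]
The terms defining $K$ are almost surely summable, so the maximum is attained. Let $(J,q_*)$ be the first maximizer, and write
\[
g^*=g^{J,q_*},\qquad\Xi^*=\Xi^{J,q_*},\qquad R=1+\|w_{-J}\|.
\]
The variable $\zeta$ has all moments, and (\ref{eq:series}) gives $\|w_0\|\le C(K+\zeta)$.

Decompose each gradient in the same minibatch as $g^{J,q}=c_qg^*+r_q$, with $r_q\perp g^*$ and $|c_q|\le1$. Then $\|g^*\|\|r_q\|=\|g^*\wedge g^{J,q}\|$. By (\ref{eq:series}),
\begin{equation}\label{eq:decomp}
w_0=\kappa g^*+E,\qquad|\kappa|\le C\rho^J,\qquad\|E\|\le C\zeta B_0,
\end{equation}
where
\[
B_0=1+\sum_{j\ne J}\sum_q\rho^j\|g^{j,q}\|+\rho^J\sum_q\|r_q\|.
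\]

\emph{Step 2: the $\F_0$-measurable variable $Y=KB_0+KR\,\Xi^*$ is in $\mathcal L$.} Summing over the possible maximizers,
\begin{align*}
KB_0&\le\sum_{j,q}\rho^{j/2}\|g^{j,q}\|+\sum_{j\ne j'}\sum_{q,q'}\rho^{j/2+j'}\|g^{j,q}\|\|g^{j',q'}\|+\sum_{j,q,q'}\rho^{3j/2}\|g^{j,q}\wedge g^{j,q'}\|,\\
KR\,\Xi^*&\le\sum_{j,q}\rho^{j/2}(1+\sigma\|Z_{-j}\|)(1+\|\bar w_{-j}\|)\,\|g^{j,q}\|\,\Xi^{j,q}.
\end{align*}
In a product of gradients from different times, the earlier one is integrable and is measurable with respect to the $\sigma$-field $\F_k$ of the later time. Likewise, $\bar w_{-j}$ is integrable and $\F_{-j}$-measurable. The claim follows from (R1)--(R3) and stationarity.

\emph{Step 3: the present gradient.} Let $g$ be the gradient of one sample at time $0$. On $\{K\le1\}$ we have $\|g\|\le C\zeta^L$, which has all moments. We may therefore restrict to $\{K>1\}$.

Let $h_i^*,\delta_i^*$ be the vectors from which $g^*$ was computed. Apply Lemma~\ref{lem:lock} to (\ref{eq:decomp}), with $v_i=h_i^*$, $d_i=\kappa\delta_i^*$, $B=C\zeta B_0$ and $\Xi=\Xi^*$. (As noted in its proof, the input $v_0$ may have entries of either sign.) Assumption (i) follows from (\ref{eq:euler}), because $|\kappa|\|a_{-J}\|\le C\zeta$. Assumption (ii) follows from the forward and backward recursions at time $-J$. Assumption (iii) follows from the definition of $\Xi^*$. With $M=\min\{M^-,M^+\}$, we obtain
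\begin{equation}\label{eq:share}
M\|g_l\|\le C\zeta^2B_0(R\,\Xi^*)^2(1+\|g\|).
\end{equation}

Next put $D=\max\{D_l,\frac34(L-1)\}$ and $\widehat M=\max\{M^-,M^+\}$. Then $1\le M\le\widehat M\le C\zeta K$ and $L-1-D\le D/3$. Therefore
\[
\|g_l\|=\|h_{l-1}\|\|\delta_l\|\le C\zeta\,(M^-)^{l-1}(M^+)^{L-l}\le C\zeta\,\widehat M^{D}M^{L-1-D}\le C\zeta\,(\widehat MM^{1/3})^D .
\]
So $\|g_l\|^{1/D}\le C\zeta^2KM^{1/3}$. Together with (\ref{eq:share}), this gives
\begin{align*}
\|g_l\|^{1+1/D}&\le C\zeta^2K\,\|g_l\|^{2/3}(M\|g_l\|)^{1/3}\\
&\le C\zeta^3(KB_0)^{1/3}(KR\,\Xi^*)^{2/3}(1+\|g\|)\ \le\ C\zeta^3\,Y(1+\|g\|).
\end{align*}
The right side is in $\mathcal L$ by Step 2, (R3) and (R1).

Since $1+1/D=\underline\alpha_l$, we have $g_l\in L^p$ for every $p<\underline\alpha_l$. For $p\ge1$, Minkowski's inequality in (\ref{eq:series}) shows that $W_l\in L^p$ whenever the $l$-th layer of $G_k$ is in $L^p$. Markov's inequality now gives the upper bound in Theorem~\ref{thm:main}.

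Conversely, (\ref{eq:sgd}) writes $G_k$ as a linear combination of $\theta_{k-1},\theta_k,\theta_{k+1}$ and $Z_{k+1}$. So a layer and its minibatch gradient have the same tail exponent. \qed

\subsection{Theorem~\ref{thm:main}: the lower bound on the tail}

Split the hidden layers into two consecutive blocks, of lengths $r_1,r_2\ge2$ with $r_1+r_2=L$. For $b\in\{1,2\}$, let $b'$ denote the other block. Choose $(x_0,y_0)$ in the support of $\mathcal D$, and an input $x_0'$ in the support that is linearly independent of $x_0$. Put $u_1=x_0$ and $u_2=e_1$.

Given the weights $V=(V_1,\dots,V_{r_b})$ of block $b$ and an input $u$ to it, let $F_b(V,u)$ be the first coordinate of the last pre-activation of the block. This function is continuous, and positively homogeneous of degree $r_b$ in $V$. Its gradient in $V$ lies in the subspace $\mathcal V_b$ of weights whose last matrix vanishes outside its first row.

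\paragraph{Reference weights.} Let $\mathbf1$ be the all-ones vector and $\mathbf t=2e_1+2e_2-\mathbf1$, in the appropriate dimensions. Choose $V_1^*$ with $V_1^*u_b=\mathbf t$. For $b=1$, require also that $V_1^*x_0'=-\mathbf1$. Set
\[
V_i^*=(\mathbf t-e_2)e_1^\top+e_2e_2^\top\quad(1<i<r_b),\qquad\qquad V_{r_b}^*=(2e_1-\mathbf1)e_1^\top-e_1e_2^\top .
\]
On input $u_b$, all inner pre-activations equal $\mathbf t$, and the last is $(0,-1,\dots,-1)$. So $F_b$ is a polynomial near $(V^*,u_b)$, and it vanishes at that point. Its gradient there is the tuple $U^*$ given by
\[
U_1^*=(e_1-e_2)u_b^\top,\qquad U_i^*=(e_1-e_2)(e_1+e_2)^\top\quad(1<i<r_b),\qquad U_{r_b}^*=e_1(e_1+e_2)^\top .
\]
When $U^*$ is itself used as the weights, $F_b(U^*,u_b)=\|u_b\|^2>0$.

Choose a closed ball $\mathcal B_b\subset\mathcal V_b$ about $U^*$ on which $F_b(\cdot,u_b)>0$, and put
\[
\mathcal U_b=\{sU:\rho\le s\le C_H,\ U\in\mathcal B_b\}.
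\]
This set is compact, and $F_b(\cdot,u_b)\ge c$ on it. In particular, every layer of every $U\in\mathcal U_b$ has norm at least $c$. We regard $\mathcal B_b$ and $\mathcal U_b$ as subsets of the full parameter space, with all other coordinates zero.

\begin{lemma}\label{lem:shot}
For each $b$ there are constants $c,C,T_0$ and a set of minibatches of positive probability with the following property. Take a minibatch in this set, $T\ge T_0$ and $U\in\mathcal U_b$. Then on a subset of $\{\|\theta-TU\|\le C\}$ of Lebesgue measure at least $cT^{-r_b}$, the minibatch gradient $G$ satisfies
\[
\|\gamma G+\chi\widetilde U\|\le C\qquad\text{for some }\widetilde U\in\mathcal B_{b'}\text{ and }\chi\in[cT^{r_b},CT^{r_b}].
\]
\end{lemma}

\begin{proof}
Take $a$ in a small ball about $e_{y_0}e_1^\top$. On this ball, $-\frac{\partial}{\partial s}\Lambda(a,se_1,y_0)\in[c,C]$ for $s\in[\frac12,4]$.

In block $b$, take $V=TU+E$. Here $E$ ranges over a fixed ball on which the last matrix has negative entries outside its first row. We have $F_b(V,u)=T^{r_b}F_b(U+E/T,u)$. By uniform continuity, for large $T$ and for $u$ in a fixed neighbourhood of $u_b$,
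\begin{equation}\label{eq:big}
cT^{r_b}\le F_b(V,u)\le CT^{r_b},\qquad\tfrac12\le\frac{F_b(V,u)}{F_b(V,u_b)}\le2,\qquad\|\nabla_VF_b(V,u)\|\le CT^{r_b-1}.
\end{equation}
The input to the last layer of the block is then non-negative and non-zero. So all coordinates of the last pre-activation, other than the first, are negative.

In block $b'$, take $V'$ in a small box about its reference weights, and let $u$ be near $u_{b'}$. Then $\nabla_VF_{b'}(V',u)\in\mathcal B_{b'}$, and again the other coordinates of the last pre-activation are negative. The derivative of $F_{b'}$ in the $(1,1)$ entry of the last matrix lies in $[\frac12,2]$. Let the box have half-width $\beta$ in that entry. Shrink its other sides and the neighbourhood of $u_{b'}$, so that $|F_{b'}|\le\beta/4$ when that entry takes its central value. By Fubini's theorem,
\begin{equation}\label{eq:slab}
\operatorname{Leb}\{V'\text{ in the box}:F_{b'}(V',u)\in I\}\ge c|I|\qquad\text{for every interval }I\subset[0,\beta/4].
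\end{equation}

We now choose the minibatch. If $b=1$, let all samples have label $y_0$ and input near $x_0$, and put $u=e_1$. If $b=2$, let the first sample have label $y_0$ and an input $u$ near $x_0$, and let the other inputs be near $x_0'$. For a small enough box and neighbourhood, those other samples have $h_1=0$ and contribute nothing to the gradient in $w$. In both cases, impose
\[
1\le F_b(V,u_b)\,F_{b'}(V',u)\le2 .
\]
By (\ref{eq:big}) and (\ref{eq:slab}), this defines a set of measure at least $cT^{-r_b}$.

On this set, each sample with input near $x_0$ has $h_{r_1}=F_1e_1$ and $h_L=F_1F_2e_1$, where $F_1F_2\in[\frac12,4]$. Its gradient in block $b'$ is $\Lambda'F_b\nabla_VF_{b'}$, where $-\Lambda'\in[c,C]$. The factor $\widetilde U=\nabla_VF_{b'}(V',u)$ is the same for all contributing samples. Its gradient in block $b$ is $\Lambda'F_{b'}\nabla_VF_b$, of norm at most $C/T$. The gradient in $a$ is bounded. Averaging over the minibatch proves the lemma.
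\end{proof}

For $j\ge0$, define the $\F_k$-measurable \emph{forecast} $\Phi_k(j)$ by
\begin{equation}\label{eq:forecast}
\theta_{k+j}=\Phi_k(j)+\sigma\sum_{i=0}^jH_{j-i}Z_{k+i}-\gamma\sum_{i=0}^{j-1}H_{j-1-i}G_{k+i}.
\end{equation}
It is the value that $\theta_{k+j}$ would take if all $Z_i$ and $G_i$ with $i\ge k$ were zero. For integers $N>N'\ge1$, let $\mathcal A_k(b,N,N')$ be the event that, for all $j\ge0$,
\[
\operatorname{dist}\big(\rho^{-j}\Phi_k(j),\ \rho^{-N}\mathcal U_b\big)\le\rho^{-N'},
\]
and the $a$-component of $\rho^{-j}\Phi_k(j)$ has norm at most $\rho^{-N'/2}$. We call $N$ the \emph{level} and $N-N'$ the \emph{gap}. The next lemma performs one round of the cascade.

\begin{lemma}\label{lem:round}
There are $c>0$ and an integer $C_1$ such that the following hold.
\begin{enumerate}[label=(\alph*)]
\item Let $\Delta=N-N'\ge C_1$. On $\mathcal A_k(b,N,N')$, with conditional probability at least $c\rho^{r_b\Delta}$ given $\F_k$, the event $\mathcal A_{k+N'+1}(b',\widetilde N,\Delta+C_1)$ occurs for some $\widetilde N$ with $|\widetilde N-r_b\Delta|\le C_1$, provided $\Delta$ is sufficiently large.
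\item If $N>N'\ge C_1$, then $\mathcal A_0(b,N,N')$ has positive probability for the stationary process.
\end{enumerate}
The threshold for $\Delta$ in (a) does not depend on $k$ or $N'$.
\end{lemma}

\begin{proof}
(a) Put $\tau=k+N'$, $T=\rho^{-\Delta}$, and
\[
Y=\sum_{i=0}^{N'-1}\rho^{N'-i}(\|Z_{k+i}\|+\|G_{k+i}\|).
\]
By (\ref{eq:forecast}), $\E[\|\bar a_{k+i}\|\mid\F_k]\le C+\rho^{i-N'/2}$. Lemma~\ref{lem:onestep} then gives $\E[Y\mid\F_k]\le C(1+N'\rho^{N'/2})\le C$. So $Y\le C$ with conditional probability at least $\frac12$. On this $\F_\tau$-measurable event, $\|\bar\theta_\tau-TU\|\le C$ for some $U\in\mathcal U_b$.

The conditional density of $\theta_\tau$ is then bounded below on the set in Lemma~\ref{lem:shot}. Hence, with further conditional probability at least $cT^{-r_b}$, we have $\|Z_\tau\|\le C$ and $\|\gamma G_\tau+\chi\widetilde U\|\le C$. Comparing (\ref{eq:forecast}) at times $k$ and $\tau+1$ gives, on this event,
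\[
\big\|\Phi_{\tau+1}(j)-\Phi_k(N'+1+j)-H_j\chi\widetilde U\big\|\le C\rho^j,\qquad j\ge0 .
\]
The term $\Phi_k(N'+1+j)$ has norm at most $CT\rho^j$, and its $a$-component has norm at most $\rho^j$. Write $\chi=s\rho^{-\widetilde N}$, with $s\in(\rho,1]$ and $\widetilde N$ an integer. Then $\rho^{-j}H_j\chi\widetilde U\in\rho^{-\widetilde N}\mathcal U_{b'}$ and $|\widetilde N-r_b\Delta|\le C$. Taking $C_1$ large proves (a).

(b) Let $\theta^\circ=\rho^{-N}U^*$. The sequence $\rho^j\theta^\circ$ solves (\ref{eq:sgd}) with $G=Z=0$. Suppose that
\[
\|\theta_{-2}-\rho^{-2}\theta^\circ\|\le1,\qquad\|\theta_{-1}-\rho^{-1}\theta^\circ\|\le1,\qquad\|G_{-1}\|\le C.
\]
Then $\|\Phi_0(j)-\rho^j\theta^\circ\|\le C'\rho^j$, which implies $\mathcal A_0(b,N,N')$ if $C_1$ is large. Apply Lemma~\ref{lem:onestep} at $\bar\theta=\rho^{-1}\theta^\circ$, together with Markov's inequality. This gives a $C$, independent of $N$, for which the last two conditions hold on a set of pairs $(\theta_{-1},\xi_{-1})$ of positive measure. Lemma~\ref{lem:ergodic} completes the proof.
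\end{proof}

\paragraph{Iterating the rounds.} Let $r$ attain the minimum in $\overline\alpha_l$, and put $r'=L-r$ and $\Gamma=(r-1)(r'-1)$. Then $\Gamma-1=rr'-L\ge1$. Since $r\le D_l$, we can choose the split so that block $b$ has $r$ layers and layer $l$ lies in block $b'$.

Start from $\mathcal A_0(b,\Delta_0+C_1,C_1)$ with $\Delta_0$ large, and apply Lemma~\ref{lem:round}(a) in rounds $0,1,\dots,2I$. Each round begins at a stopping time with finitely many possible values, so the conditional probability bounds multiply. The gap $\Delta_i$ at the start of round $i$ satisfies
\[
\Delta_{2i+1}=(r-1)\Delta_{2i}+O(1),\qquad\Delta_{2i+2}=(r'-1)\Delta_{2i+1}+O(1).
\]
Since $\Gamma\ge2$, it follows that
\[
\Delta_{2i}=\Gamma^i(\Delta_0+O(1)),\qquad\Delta_{2i+1}=(r-1)\Gamma^i(\Delta_0+O(1)),
\]
uniformly in $i$ and $\Delta_0$. In particular, every gap is large enough for Lemma~\ref{lem:round}. Moreover,
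\[
\sum_{i=0}^Ir\Delta_{2i}+\sum_{i=0}^{I-1}r'\Delta_{2i+1}\le\Gamma^I(\Delta_0+O(1))\Big(r+\frac{r+r'(r-1)}{\Gamma-1}\Big)=\overline\alpha_l\,r\Gamma^I(\Delta_0+O(1)),
\]
where the equality uses $r+r'(r-1)=(\Gamma-1)+2r$.

If all rounds succeed, they end at a time $k\le C\Gamma^I\Delta_0$. At that time block $b'$ has level $r\Gamma^I(\Delta_0+O(1))$ and a large gap. Require in addition that $\|Z_k\|\le1$, and recall that $\theta_k=\Phi_k(0)+\sigma Z_k$. The constant factors in the probabilities contribute $c^{2I+2}\ge\rho^{C\Gamma^I}$. So there is a constant $C_2$ such that, given the initial event, with probability at least
\[
\rho^{\,\overline\alpha_lr\Gamma^I(\Delta_0+C_2)},
\]
the norm of layer $l$ exceeds $\rho^{-r\Gamma^I(\Delta_0-C_2)}$ at some time $k\le C\Gamma^I\Delta_0$.

Fix a large $\Delta_*$. For large $t$, put $v=\log_{1/\rho}t$. Choose $I$ with $v/(r\Gamma^I)\in[\Delta_*,\Gamma\Delta_*)$, and set $\Delta_0=\lceil v/(r\Gamma^I)+C_2\rceil$. Only finitely many values of $\Delta_0$ arise. By Lemma~\ref{lem:round}(b), the initial event therefore has probability at least some $c_*>0$ that does not depend on $t$. A union bound over times and stationarity give
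\[
C\log t\cdot\Prob(\|W_l\|>t)\ge c_*\,t^{-\overline\alpha_l(1+(2C_2+1)/\Delta_*)} .
\]
Since $\Delta_*$ is arbitrarily large, the lower bound in Theorem~\ref{thm:main} holds for all large $t$. It extends to all $t\ge1$ by decreasing $c$. \qed

\subsection{Proof of Corollary~\ref{cor:main}}

The asymptotic statements only need to be checked for large $L$, since $r=2$ gives $1<\alpha_l\le\frac72$ for every $L\ge5$.

(1) Here $\underline\alpha_l=1+1/D_l$. Take $r=\min\{D_l,\,L-\lceil\sqrt L\rceil\}$. Then both $1/r-1/D_l$ and $2/(r(L-r)-L)$ are $O(L^{-3/2})$. If $D_l\le\frac78L$, the choice $r=D_l$ gives an error of $O(L^{-2})$.

(2) Take $r=D_l$, which lies between $\frac12(L-1)$ and $\frac34(L-1)$.

(3) The head has all moments, so the exponent of $\theta$ is $\min_l\alpha_l$. Every $\alpha_l$ is at least $1+1/(L-1)$, and (1) applies to $l=1$.

(4) We may assume $L\ge160$. Let $L/8\le l$ and $l+20\le L/4$. Then $l(L-l)-L\ge\frac7{64}L^2-L\ge L^2/10$. Taking $r=L-l$,
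\[
\alpha_l\le1+\frac1{L-l}+\frac{20}{L^2}<1+\frac1{L-l-20}\le\alpha_{l+20}.
\]
So the exponents increase strictly along every twentieth layer in $[L/8,L/4]$.

(5) If $L\ge7$, then $D_l\ge3$ for every $l$. Taking $r=3$ gives $1<\alpha_l\le\frac43+\frac2{2L-9}<2$. \qed

\end{document}
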